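Claude

*Autonomous unpublished manuscript*

UDC 517.9

# SHARP MODULUS OF CONTINUITY OF THE REGULARIZATION PATH FOR UNCONSTRAINED VECTOR CONVEX OPTIMIZATION PROBLEMS

We study finitely many convex functionals with a common minimizer in a Hilbert space, weighted by powers of a regularization parameter. The worst-case modulus of continuity of the regularized solution is found, up to constant factors, in every class $C^{k-1,1}$. For power-law parameters and sufficiently small data errors and inertial terms, we obtain the exact exponent with which the regularization inertial proximal point algorithm follows this solution. For infinitely smooth functionals the exponent has infinitely many breakpoints. In the Lipschitz class we also characterize the orthogonal projections of regularization paths.

## 1. Introduction

Throughout, $H$ is a real Hilbert space, $N\ge1$, $m=N+1$, and $\varphi_0,\dots,\varphi_N:H\to\mathbb R$ are convex and Lipschitz on bounded sets. The problem is to find a point of

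$$S=\bigcap_{j=0}^N\operatorname{argmin}\varphi_j.\tag{1.1}$$

We assume $S\neq\varnothing$, normalize $\min\varphi_j=0$, and write $x_*$ for the element of $S$ of least norm.

Continuing [2], Nguyen Buong [1] proved that the solution $x_\alpha$ of

$$\sum_{j=0}^N\alpha^j\partial\varphi_j(x)+\alpha^{m}x\ni0\tag{1.2}$$

tends to $x_*$ as $\alpha\to0$. We call $\alpha\mapsto x_\alpha$ the *regularization path*. Combining ideas of I. P. Ryazantseva [3] and of F. Alvarez and H. Attouch [4], he introduced the algorithm

$$c_n\Big(\sum_{j=0}^N\alpha_n^jA_j^n(z_{n+1})+\alpha_n^{m}z_{n+1}\Big)+z_{n+1}-z_n\ni\gamma_n(z_n-z_{n-1}).\tag{1.3}$$

Here $0<c_0\le c_n\le C_0$ and $\gamma_n\ge0$. The operators $A_j^n$ are maximal monotone, and the Hausdorff distance between $A_j^n(x)$ and $\partial\varphi_j(x)$ is at most $h_ng(\|x\|)$, where $g$ is bounded on bounded sets.

The convergence proof in [1] shows that $z_n$ follows the path. It rests on an estimate which, for exact data, reads

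$$\|x_{\alpha'}-x_\alpha\|=O(\delta T),\qquad T=\alpha^{-N}\ge1,\quad \delta=\ln(\alpha/\alpha')\in(0,1].\tag{1.4}$$

We determine how far this estimate can be improved.

For a single functional the classical bound is $O(\delta)$; see [5, 6] for the use of the path in convergence proofs. That path can have infinite length, as was shown by D. Torralba [7] and, for $C^k$ functions, by J. Bolte and E. Pauwels [8]. For several strongly convex objectives, N. Hamada and S. Ichiki [9] and Y. Mizota et al. [10] proved that the minimizer of a weighted sum is $1/2$-Hölder in the weights. Their argument gives the bound $O(\delta^{1/2})$ here. For objectives with Lipschitz gradients, A. Roy et al. [11] obtained a Lipschitz estimate whose constant contains the condition number. These works do not determine the joint dependence on $\delta$, $T$ and the smoothness.

We say that problem (1.1) has *smoothness* $k\in\mathbb N$ if for every ball there is an $L$ with the following property: on each segment in the ball, parametrized by length, the derivatives of the $\varphi_j$ of orders $0,\dots,k-1$ exist and are $L$-Lipschitz. Thus smoothness $1$ is our standing assumption. Smoothness $\infty$ means smoothness $k$ for all $k$. Put

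$$\omega_k^*=\min\{\delta T^{1/k},\ \delta^{1/2}\},\qquad \omega_l=\min\{\delta T^{1/l},\ \delta^{l/(2l-2)}\},$$

$$\Omega_k(T,\delta)=\max\big(\{\omega_k^*\}\cup\{\omega_l:\ l\text{ even},\ 2\le l<k\}\big).\tag{1.5}$$

Theorem 2.1 shows that $\Omega_k$ is the sharp replacement for $\delta T$ in (1.4). The upper bound for $k=1$ is the minimum of the two known bounds above. The terms $\omega_l$ matter from $k=5$ on, and they are attained by convex polynomials of degree $l$.

Define the exponent $\vartheta_k(\lambda)$ by $\Omega_k(n^\lambda,1/n)=n^{-\vartheta_k(\lambda)}$, $n>1$. For $k\le4$ it equals $\max\{1-\lambda/k,\,1/2\}$. For fixed $\lambda>0$ and all large $k$ it equals

$$\vartheta_\infty(\lambda)=\min_{l=2,4,6,\dots}\max\Big\{1-\frac\lambda l,\ \frac l{2l-2}\Big\}.\tag{1.6}$$

This function is an infinite staircase, which begins as follows.

| $\lambda$ | $(0,\frac43]$ | $[\frac43,2]$ | $[2,\frac{12}5]$ | $[\frac{12}5,\frac{16}5]$ | $[\frac{16}5,\frac{24}7]$ | $[\frac{24}7,\frac{30}7]$ |
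|---|---|---|---|---|---|---|
| $\vartheta_\infty(\lambda)$ | $1-\frac\lambda4$ | $\frac23$ | $1-\frac\lambda6$ | $\frac35$ | $1-\frac\lambda8$ | $\frac47$ |

By comparison, (1.4) gives the exponent $1-\lambda$.

For $\alpha_n=n^{-p}$, Theorems 2.2 and 2.3 express through $\vartheta_k$ the exact exponents for the increments of the path and, when $pm<1$ and the perturbations are small, for the distance from $z_n$ to the path. Each lower bound is realized by one fixed problem in $\ell^2$. Theorem 2.4 lists all restrictions that smoothness $1$ places on a projection of the path. Section 3 treats feasibility and fixed point problems.

The letters $c,C$ denote positive constants that may change from line to line, and $t_+=\max\{t,0\}$.

## 2. Main results

Put $s=\ln(1/\alpha)$. Then $x_\alpha$ is the minimizer $x(s)$ of the $1$-strongly convex functional

$$F_s(x)=\tfrac12\|x\|^2+\sum_{j=0}^Ne^{(m-j)s}\varphi_j(x).$$

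Since $\varphi_j\ge0=\varphi_j(x_*)$,

$$F_s(x(s))\le\tfrac12\|x_*\|^2,\qquad e^{-m|\sigma-s|}F_s\le F_\sigma\le e^{m|\sigma-s|}F_s.\tag{2.1}$$

*Scaling by $a>0$* means replacing each $\varphi_j$ by $a^2\varphi_j(\cdot/a)$. It multiplies the path by $a$.

Let $\mathcal P_k(L)$ be the class of problems of smoothness $k$ that have $\|x_*\|\le1$ and constant $L$ on the ball $\|x\|\le3$. Every problem of smoothness $k$ can be scaled into such a class.

We have $\delta\le\Omega_k\le\delta^{1/2}$. Moreover, each term $\omega$ of (1.5) is nondecreasing in both variables and satisfies

$$\omega(aT,b\delta)\le ab\,\omega(T,\delta),\qquad a,b\ge1.\tag{2.2}$$

**Theorem 2.1.** *Let $k\in\mathbb N$, $s\ge0$ and $0<\delta\le1$. Every problem in $\mathcal P_k(L)$ satisfies*

$$\|x(s+\delta)-x(s)\|\le C\,\Omega_k(e^{Ns},\delta),\qquad C=C(N,k,L).$$

*Conversely, there are $L_0,c>0$, depending only on $N$ and $k$, such that for each pair $(s,\delta)$ some problem in $\mathcal P_k(L_0)$ on $\mathbb R^2$ satisfies*

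$$\|x(s+\delta)-x(s)\|\ge c\,\Omega_k(e^{Ns},\delta).$$

We need three lemmas. The first is in the spirit of Glaeser's inequality for nonnegative functions [12]. In the first two, constants depend only on $N,k,L$.

**Lemma 2.1.** *Let $k\ge2$, $T\ge1$, $0<\delta\le1$ and $\delta T^{1/k}\le\delta^{1/2}$, and put $\Omega=\Omega_k(T,\delta)$. Let $f:[-1,1]\to[0,\infty)$ be convex, with $f(0)\le1$, and let $f,f',\dots,f^{(k-1)}$ be $LT$-Lipschitz. Then, for $\Omega\le t\le1$,*

$$\delta|f'(0)|\le C\,\Omega\,(1+Q),\qquad Q=\frac{f'(t)-f'(0)}t.$$

**Proof.** Put $G=|f'(0)|$, and let $K\ge2$ be a large constant. If $G\le KT^{1/k}$, then $\delta G\le K\Omega$. Otherwise $r=2/G$ satisfies $r\le1$ and $Tr^k\le(2/K)^k$.

By convexity, one of the numbers $f(\pm r)$ is at least $f(0)+2$. The other is nonnegative. Taylor's formula therefore gives

$$1\le f(r)+f(-r)-2f(0)\le\sum_{l\text{ even},\ 2\le l<k}|f^{(l)}(0)|r^l+2LTr^k.$$

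For large $K$ this is impossible if $k=2$. If $k>2$, it yields an even $l$ with $2\le l<k$ and

$$|f^{(l)}(0)|r^l\ge\frac1{2k}.\tag{2.3}$$

As $|f^{(l)}(0)|\le LT$, we get $G\le CT^{1/l}$. This settles the case $\omega_l=\delta T^{1/l}$, so assume $\omega_l=\delta^{l/(2l-2)}$.

Let $\rho=\min\{t,r\}$. On $[0,\rho]$ the function $f'-f'(0)$ takes values in $[0,Qt]$. It differs there from its Taylor polynomial of degree $k-2$ by at most $LT\rho^{k-1}$. Rescaling to $[0,1]$ and using the equivalence of norms on polynomials of this degree, we obtain

$$|f^{(l)}(0)|\rho^{l-1}\le C(Qt+T\rho^{k-1}).$$

Together with (2.3) and $\rho\le r$, this gives $1\le C(Qt\rho^{1-l}r^l+Tr^k)$. Hence, for large $K$,

$$Qt\ge c\rho^{l-1}r^{-l}.$$

If $\rho=r$, then $G\le CQ$, and so $\delta G\le C\Omega Q$. If $\rho=t$, then $G^l\le CQt^{2-l}\le CQ\omega_l^{2-l}$. Since $\delta=\omega_l^{2-2/l}$, it follows that $\delta G\le C\omega_lQ^{1/l}\le C\Omega(1+Q)$. ∎

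The next lemma is stronger than the upper bound of Theorem 2.1. The extra strength will be needed for the algorithm.

**Lemma 2.2.** *Consider a problem in $\mathcal P_k(L)$, and let $s\ge0$, $0<\delta\le1$, $|\sigma-s|\le\delta$. On every straight line through $x(s)$, the minimizer of $F_\sigma$ lies within $C\Omega_k(e^{Ns},\delta)$ of $x(s)$.*

**Proof.** Write $x=x(s)$, $T=e^{Ns}$ and $\Omega=\Omega_k(T,\delta)$. Let the minimizer be $z=x+t\zeta$, where $\|\zeta\|=1$ and $t>0$. Strong convexity, (2.1) and $F_\sigma(z)\le F_\sigma(x)$ imply

$$\tfrac12t^2\le F_s(z)-F_s(x)\le(e^{2m\delta}-1)F_s(x)\le C\delta.$$

This suffices if $\delta T^{1/k}\ge\delta^{1/2}$. It also suffices if $t>1$, because then $t\le t^2\le C\delta$. We may thus assume that $\delta T^{1/k}\le\delta^{1/2}$ and $\Omega\le t\le1$.

Put $f_j(u)=e^{(m-j)s}\varphi_j(x+u\zeta)$ and $h=\sigma-s$. The optimality conditions along the line are

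$$\langle x,\zeta\rangle+\sum_{j=0}^Nf_j'(0)=0,\qquad \langle x,\zeta\rangle+t+\sum_{j=0}^Ne^{(m-j)h}f_j'(t)=0.$$

For $k=1$, the symbols $f_j'$ denote suitable subgradients. Let $Q_j=(f_j'(t)-f_j'(0))/t\ge0$. Multiplying the second equation by $e^{-mh}$ and subtracting the first gives

$$t\Big(e^{-mh}+\sum_{j=0}^Ne^{-jh}Q_j\Big)=(1-e^{-mh})\langle x,\zeta\rangle+\sum_{j=1}^N(1-e^{-jh})f_j'(0).$$

The term $f_0'(0)$ has cancelled on the right. Consequently,

$$t\Big(1+\sum_{j=1}^NQ_j\Big)\le C\delta\Big(1+\sum_{j=1}^N|f_j'(0)|\Big).\tag{2.4}$$

For $j\ge1$ we have $e^{(m-j)s}\le T$, and $f_j(0)\le1/2$ by (2.1). If $k\ge2$, Lemma 2.1 gives $\delta|f_j'(0)|\le C\Omega(1+Q_j)$. If $k=1$, then directly $\delta|f_j'(0)|\le L\delta T=L\Omega$. In both cases (2.4) yields $t\le C\Omega$. ∎

The examples consist of two functionals that pull hard in opposite directions at a point where neither has much curvature.

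**Lemma 2.3.** *Let $s\ge0$, $0<\delta\le1$ and $1\le T\le e^{Ns}$, and let $\omega=\omega(T,\delta)$ be any one of the terms of (1.5). There is a problem on $\mathbb R^2$, with $C^\infty$ functionals and $(0,3)\in S$, that has the following properties for some $M=M(N,k)\ge1$.*

(i) *If $\omega$ is the term $\omega_l$, the $\varphi_j$ are polynomials of degree at most $l$ with coefficients bounded by $MTe^{-Ns}$. If it is the term $\omega_k^*$, their derivatives of orders $1,\dots,k$ are bounded on $\mathbb R^2$ by $MTe^{-Ns}$.*

(ii) *For $0\le h\le1$, the gradient $\nabla F_{s+h}$ is $M$-Lipschitz on the disc of radius $\omega/4$ about $x(s)$.*

(iii) *For $0\le h\le1$,*

$$\min\Big\{\frac14,\frac h{M\delta}\Big\}\,\omega\le\|x(s+h)-x(s)\|\le\frac{Mh}\delta\,\omega.$$

**Proof.** For the term $\omega_l$, take

$$q(t)=\frac{t^l}l+t+1-\frac1l.$$

For the term $\omega_k^*$, take a fixed convex $q\in C^\infty(\mathbb R)$ with $q=0$ on $(-\infty,-1]$ and $q'=1$ on $[-1/2,\infty)$. In both cases $q$ is convex, $\min q=q(-1)=0$, and $q'(0)=1$. Put $G=\omega/\delta\ge1$ and

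$$\varphi_0(u,v)=e^{-ms}q(2-v+Gu),\qquad\varphi_1(u,v)=e^{-Ns}q(2-v-Gu),$$

and let $\varphi_j=0$ for $j\ge2$. All these functionals vanish at $(0,3)$. Property (i) follows from $G^l\le T$ in the first case and from $G^k\le T$ in the second.

We have

$$\nabla F_{s+h}(0,2)=\big(G(e^{mh}-e^{Nh}),\ 2-e^{mh}-e^{Nh}\big).$$

Thus $x(s)=(0,2)$, and

$$Gh\le\|\nabla F_{s+h}(x(s))\|\le MGh.\tag{2.5}$$

On the disc in (ii), the arguments of $q$ have absolute value at most $G\omega/2=\omega^2/(2\delta)\le1/2$. For the term $\omega_k^*$, the derivative $q''$ vanishes at such arguments. For the term $\omega_l$, the Hessian of $F_{s+h}$ has norm at most

$$C\big(1+G^2(G\omega)^{l-2}\big)=C\big(1+\omega^{2l-2}\delta^{-l}\big)\le2C.$$

This proves (ii). The upper bound in (iii) follows from (2.5) and strong convexity. For the lower bound, either $x(s+h)$ lies outside the disc, or (ii) and (2.5) give $Gh\le M\|x(s+h)-x(s)\|$. ∎

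**Proof of Theorem 2.1.** For the upper bound, apply Lemma 2.2 to a line through $x(s)$ and $x(s+\delta)$. For the lower bound, use Lemma 2.3 with $T=e^{Ns}$, $h=\delta$ and the largest term of (1.5), and scale the problem by $1/3$. ∎

We next show that the loss can occur along the path of one fixed problem. Let

$$\alpha_n=n^{-p},\qquad s_n=p\ln n,\qquad x_n=x(s_n).$$

Note that $x_n$ always refers to exact data.

**Theorem 2.2.** *Let $p>0$, $1\le k\le\infty$ and $\vartheta=\vartheta_k(pN)$. Every problem of smoothness $k$ satisfies*

$$\|x_{n+1}-x_n\|=O(n^{-\vartheta}).$$

*For every sequence $\eta_n\to+\infty$ there is a problem of smoothness $k$ in $\ell^2$ with*

$$\limsup_{n\to\infty}\eta_nn^\vartheta\|x_{n+1}-x_n\|=\infty.$$

*For $k=\infty$, its functionals can be taken to be continuous convex polynomials.*

**Proof.** If $k=\infty$, replace $k$ by a finite value so large that $\vartheta_k(pN)=\vartheta$ and this exponent is attained by a term $\omega_l$. The upper bound follows from Theorem 2.1 and (2.2).

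Fix a term $\omega$ of (1.5) with $\omega(n^{pN},1/n)=n^{-\vartheta}$ for all $n$, choosing $\omega_l$ in the case just mentioned. Put $a_i=2^{-i}/3$ for $i\ge1$. Choose integers $n_i$ growing so fast that

$$T_i:=a_i^kn_i^{pN}\ge1,\qquad a_i^{k+1}\min\Big\{\ln n_i,\ \inf_{n\ge n_i}\eta_n\Big\}\to\infty.\tag{2.6}$$

Take the problem of Lemma 2.3 with $s=s_{n_i}$, $T=T_i$ and $\delta=1/n_i$, and scale it by $a_i$. Denote the resulting functionals by $\varphi_j^i$. On $\ell^2=\mathbb R^2\oplus\mathbb R^2\oplus\cdots$ define

$$\varphi_j(x^1,x^2,\dots)=\sum_{i\ge1}\varphi_j^i(x^i).\tag{2.7}$$

The $i$-th summand vanishes at $(0,3a_i)$. By (i), its coefficients (for the term $\omega_l$) or its derivatives of orders $1,\dots,k$ (for the term $\omega_k^*$) are bounded by $Ma_i^2$. Hence the series converges uniformly on bounded sets, together with its derivatives up to order $k$. For the term $\omega_l$, the sum is a continuous polynomial. The point with components $(0,3a_i)$ is a common minimizer.

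The minimization of $F_s$ splits into the planar problems. By (iii) and (2.2), for large $i$,

$$\|x_{n_i+1}-x_{n_i}\|\ge ca_i\,\omega(T_i,1/n_i)\ge ca_i^{k+1}n_i^{-\vartheta}.$$

It remains to use (2.6). ∎

**Remark 2.1.** Since $\Omega_k\le\delta T^{1/\min\{k,4\}}$, the speed of the path satisfies

$$\|dx_\alpha/d\alpha\|=O\big(\alpha^{-1-N/\min\{k,4\}}\big)\quad\text{for almost all }\alpha\in(0,1].$$

Theorem 2.2 with $pN\le1/2$ shows that this exponent cannot be improved. The exponent $N+1$ of [1] is therefore exact for Lipschitz functionals. Smoothness lowers it until the fourth derivative, and it then stays at $1+N/4$, even for polynomials.

**Theorem 2.3.** *Let $1\le k\le\infty$ and $0<pm<1$, and put*

$$\beta=1-pm,\qquad\kappa=\beta\,\vartheta_k(pN/\beta).$$

*Let $\{z_n\}$ be generated by (1.3) with $\alpha_n=n^{-p}$, and suppose that, for some $\nu>0$,*

$$h_n+\gamma_n\|z_n-z_{n-1}\|=O(n^{-pm-\nu}).\tag{2.8}$$

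*Then, for every problem of smoothness $k$,*

$$\|z_n-x_n\|=O(n^{-\kappa}+n^{-\nu}).$$

*Conversely, for every sequence $\eta_n\to+\infty$ there is a problem of smoothness $k$ in $\ell^2$, polynomial if $k=\infty$, on which every such sequence $\{z_n\}$ with $\nu>\kappa$ satisfies*

$$\limsup_{n\to\infty}\eta_nn^\kappa\|z_n-x_n\|=\infty.$$

**Proof.** As before, we replace $k=\infty$ by a large finite value. Then $\Omega_k(n^{pN},n^{-\beta})=n^{-\kappa}$. Put $\varepsilon_n=c_n\alpha_n^m=c_nn^{\beta-1}$.

Each set $A_j^n(x_*)$ contains an element of norm at most $Ch_n$. Take the scalar product of (1.3) with $z_{n+1}-x_*$. Monotonicity and (2.8) give

$$(1+\varepsilon_n)\|z_{n+1}-x_*\|\le\|z_n-x_*\|+C\varepsilon_n,$$

so $\{z_n\}$ is bounded. Replacing the elements of $A_j^n(z_{n+1})$ by the nearest subgradients, we can now write (1.3) as

$$z_n+\xi_n-z_{n+1}\in\varepsilon_n\partial F_{s_n}(z_{n+1}),\qquad\|\xi_n\|\le C\varepsilon_nn^{-\nu}.\tag{2.9}$$

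*Upper bound.* We compare many iterates with a single point of the path. Fix a large $n$ and put

$$d_i=\|z_i-x_n\|,\qquad W=\lceil n^{1-\beta}\rceil,\qquad J=\lfloor n/(2W)\rfloor.$$

Let $1\le j\le J$ and $n-jW\le i<n-(j-1)W$. Since $p<1/2$, we have $0<s_n-s_i\le jW/n\le1/2$. By Lemma 2.2 and (2.2), on every line through $x_n$ the minimizer of $F_{s_i}$ is within $\rho_j=Cjn^{-\kappa}$ of $x_n$. Put $r_j=\rho_j+Cn^{-\nu}$, with $C$ so large that $r_j\ge\rho_j+\|\xi_i\|/\varepsilon_i$.

Suppose that $d_{i+1}>r_j$, and let $\zeta=(z_{i+1}-x_n)/d_{i+1}$. By strong convexity along the line $x_n+\mathbb R\zeta$, the scalar product of $\zeta$ with any element of $\partial F_{s_i}(z_{i+1})$ is at least $d_{i+1}-\rho_j$. Hence (2.9) implies

$$\varepsilon_i(d_{i+1}-\rho_j)\le d_i+\|\xi_i\|-d_{i+1}.$$

Whether or not $d_{i+1}>r_j$, we conclude that

$$(d_{i+1}-r_j)_+\le\frac{(d_i-r_j)_+}{1+\varepsilon_i}.$$

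The product of the $W$ factors $1+\varepsilon_i$ is at least $1+c_0$. With $\varrho=(1+c_0)^{-1}$, this gives $d_{n-(j-1)W}\le r_j+\varrho\,d_{n-jW}$. Therefore

$$d_n\le\sum_{j=1}^J\varrho^{j-1}r_j+C\varrho^J=O(n^{-\kappa}+n^{-\nu}),$$

because $J\ge cn^\beta$.

*Lower bound.* Use the construction (2.6), (2.7), now with $\delta=n_i^{-\beta}$ and a term satisfying $\omega(n^{pN},n^{-\beta})=n^{-\kappa}$. Take this term to be some $\omega_l$ if originally $k=\infty$. Fix a large $i$ and write

$$n=n_i,\qquad b=a_i\,\omega(T_i,n^{-\beta})\ge a_i^{k+1}n^{-\kappa},$$

$$n'=n+\lfloor n^{1-\beta}/(8M)\rfloor,\qquad E=\max_{n\le t\le n'}\|z_t-x_t\|.$$

Then $c\delta\le s_{n'}-s_n\le\delta/(8M)$. By (iii), the $i$-th components of the path satisfy

$$\|x_t^i-x_n^i\|\le b/8\quad(n\le t\le n'),\qquad\|x_{n'}^i-x_n^i\|\ge cb.$$

We claim that $E\ge cb$. We may assume $E<b/8$. Then all the points $x_t^i,z_t^i$ lie in the disc of radius $b/4$ about $x_n^i$. Scaling preserves the Lipschitz constant in (ii), so (2.9) gives, for $n\le t<n'$,

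$$\|z_{t+1}^i-z_t^i\|\le\|\xi_t\|+M\varepsilon_t\|z_{t+1}^i-x_t^i\|\le\|\xi_t\|+M\varepsilon_t\big(E+\|z_{t+1}^i-z_t^i\|\big).$$

Here $M\varepsilon_t\le1/2$ and $\sum_{n\le t<n'}\varepsilon_t\le C_0$. Summing, we obtain

$$cb\le2E+\|z_{n'}^i-z_n^i\|\le C(E+n^{-\nu}).$$

By (2.6) and $\nu>\kappa$, we have $n^{-\nu}=o(b)$ as $i\to\infty$. This proves the claim, and (2.6) completes the proof. ∎

**Remark 2.2.** With exact data, the rule for $\gamma_n$ proposed in [1] satisfies (2.8) with $\nu=1>\kappa$. For $\alpha_n=n^{-p}$, the hypotheses of [1, Theorem 2.2] require $p(2N+1)<1$, and the recursion used there leads to the exponent $\beta-pN$. Theorem 2.3 gives $z_n\to x_*$ under (2.8) whenever $p(N+1)<1$. As $p$ runs over this range, $pN/\beta$ runs over $(0,\infty)$, so every step of the staircase (1.6) occurs for the algorithm.

Finally, we describe completely the projections of paths in the Lipschitz class.

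**Theorem 2.4.** *Let $Y$ be a Hilbert space and $y:[0,\infty)\to Y$. The following statements are equivalent.*

(a) *For some problem of smoothness $1$ on a Hilbert space $H\supset Y$, the point $y(s)$ is the orthogonal projection of $x(s)$ onto $Y$ for all $s\ge0$.*

(b) *The curve $y$ is locally Lipschitz, and*

$$\operatorname*{ess\,sup}_{s\ge0}e^{-Ns}\|y'(s)\|<\infty,\qquad\int_0^\infty\|y'\|^2ds<\infty,\qquad\sup\sum_i\|y(t_{i+1})-y(t_i)\|^2<\infty,$$

*where the last supremum is over finite increasing sequences in $[0,\infty)$.*

*If* (b) *holds, one can take $H=Y\oplus\mathbb R^2$.*

**Proof.** (a) ⇒ (b). It suffices to check the conditions for $x(s)$. The first follows from Theorem 2.1.

The function $V(s)=\min F_s$, $s\in\mathbb R$, is nondecreasing and bounded. For $\sigma>s$, strong convexity gives

$$\tfrac12\|x(\sigma)-x(s)\|^2\le F_s(x(\sigma))-V(s)\le V(\sigma)-V(s).$$

This standard inequality proves the third condition.

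For the second, fix $0<h\le1$. Put $\Delta_i=V(ih)-V(ih-h)$ and $P_i=V(ih)-\frac12\|x(ih)\|^2$. With $s=ih$ we have

$$0\le F_{s-h}(x(s))-V(s-h),\qquad\tfrac12\|x(s+h)-x(s)\|^2\le F_{s+h}(x(s))-V(s+h).$$

The first inequality implies $\Delta_i\ge(1-e^{-h})P_i$. Adding the two gives

$$\tfrac12\|x(ih+h)-x(ih)\|^2\le Ch^2P_i+\Delta_i-\Delta_{i+1}\le Ch\Delta_i+\Delta_i-\Delta_{i+1}.$$

By (2.1), $\Delta_0\le Ch$, so the sum over $i\ge0$ is at most $Ch$. The derivatives of the piecewise linear interpolants of $x$ are thus bounded in $L^2$. Letting $h\to0$ proves that $x'\in L^2$.

(b) ⇒ (a). Extend $y$ by a constant to $s<0$, and put

$$\mu(\tau)=\sup_{0<h\le1}\frac1h\int_{\tau-h}^{\tau+h}\|y'\|,\qquad a=\mu^2\qquad(\tau\ge0).$$

The Hardy–Littlewood maximal operator is bounded on $L^2(\mathbb R)$ [13, Chapter I], so $a$ is integrable. Also $a(\tau)\le Ce^{2N\tau}$.

Let $w(s)$ be the sum of $\int_0^sa$ and the last supremum in (b) restricted to $[0,s]$. Set $w=0$ for $s<0$. This function is nondecreasing and bounded. For $s\ge0$ define

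$$d(s)=w(s+1)-w(s-1),\qquad U(s)=\int_0^se^{\tau-s}a(\tau)\,d\tau,\qquad b=mU+d.$$

These three functions are nonnegative, bounded and integrable. Further, put

$$\psi(s)=e^{-Ns}U(s),\qquad R(s)=\int_0^sb\,d\tau,\qquad f(s)=\int_s^\infty e^{-m\tau}(a+d)\,d\tau.$$

Then $\psi'=e^{-Ns}(a-mU)$.

Fix $s,\sigma\ge0$, in either order. Let $I$ be the closed interval between them, and let $\Delta$ denote the value at $\sigma$ minus the value at $s$. We shall prove that, with $K$ independent of $s$ and $\sigma$,

$$\|\Delta y\|^2+|\Delta\psi|^2+|\Delta R|^2\le KD,\qquad D:=\Delta R+e^{Ns}\Delta\psi+e^{ms}\Delta f.\tag{2.10}$$

Write $h=\tau-s$ and $\chi=\min\{|h|,1\}$. Direct substitution gives

$$D=\int_s^\sigma\Big[(e^{-Nh}-e^{-mh})\,a+(1-e^{-Nh})\,mU+(1-e^{-mh})\,d\Big]d\tau.$$

All three coefficients have the sign of $h$. The last two have absolute value at least $c\chi$, and so does the first when $|h|\le1$. In particular, $\int_I\chi b\le CD$. We claim that also

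$$\|\Delta y\|^2+\int_I\chi a\le CD.\tag{2.11}$$

If $|I|\le1$, then $\int_I\chi a\le CD$ by the formula for $D$. Moreover, $\|y(\tau)-y(s)\|\le\chi\mu(\tau)$ on $I$, and $\|y'\|\le\mu$ almost everywhere. Hence

$$\|\Delta y\|^2\le2\int_I\|y(\tau)-y(s)\|\,\|y'(\tau)\|\,d\tau\le2\int_I\chi a.$$

If $|I|>1$, the left side of (2.11) is at most $|\Delta w|$. For each $t\in I$, the set of $\tau\in I$ with $|\tau-t|<1$ and $\chi\ge1/2$ has length at least $1/2$. Integrating in $t$ against the Stieltjes measure of $w$ gives $|\Delta w|\le4\int_I\chi d\le CD$. This proves (2.11).

Next, $|R(\tau)-R(s)|\le C\chi$, so $|\Delta R|^2\le C\int_I\chi b$. The function $\psi$ is bounded, and $|\psi'(\tau)|\le e^{-N\tau}(a+b)\le Ce^{N\tau}$. Therefore $|\psi(\tau)-\psi(s)|\le Ce^{N\tau}\chi$, and

$$|\Delta\psi|^2\le2\int_I|\psi(\tau)-\psi(s)|\,|\psi'(\tau)|\,d\tau\le C\int_I\chi(a+b).$$

Thus (2.10) holds.

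Now define a curve in $Y\oplus\mathbb R^2$ by

$$X(s)=(y(s),\psi(s),v(s)),\qquad v=\big(A^2+2KR-\|y\|^2-\psi^2\big)^{1/2}.$$

Since $y,\psi,R$ are bounded, we can choose the constant $A$ so large that $v$ is well defined and $|\Delta v|^2$ never exceeds the left side of (2.10). Then $\frac12\|\Delta X\|^2\le KD$.

Put $\zeta=(0,1,0)$ and $\xi(s)=-e^{-ms}\big(X(s)+Ke^{Ns}\zeta\big)$. From $\|X\|^2=A^2+2KR$ we get

$$e^{ms}\big(K\Delta f-\langle\xi(s),\Delta X\rangle\big)=KD-\tfrac12\|\Delta X\|^2\ge0.\tag{2.12}$$

As in Rockafellar's construction of a convex potential [14], take a supremum of affine functionals:

$$\varphi_0(z)=\sup_{s\ge0}\big[Kf(s)+\langle\xi(s),z-X(s)\rangle\big].$$

Let $\varphi_1(z)=K\langle z,\zeta\rangle_+$, and let $\varphi_j=0$ for $j\ge2$. All these functionals are finite, convex and Lipschitz. By (2.12), $\varphi_0(X(s))=Kf(s)$ and $\xi(s)\in\partial\varphi_0(X(s))$. Also $K\zeta\in\partial\varphi_1(X(s))$, because $\psi\ge0$. Hence $0\in\partial F_s(X(s))$, that is, $X(s)=x(s)$.

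It remains to check that $S\ne\varnothing$. Since $f(s)\to0$ and $\xi(s)\to0$, we have $\varphi_0\ge0$. The third condition in (b) forces $y(s)$ to converge as $s\to\infty$. Furthermore, $R(s)$ converges and $\psi(s)\to0$. So $X(s)$ has a limit, and all the $\varphi_j$ vanish there. ∎

## 3. Application

Consider first the convex feasibility problem $f_j(x)\le0$, $j=0,\dots,N$. We assume that it is solvable and that the $f_j$ are convex and Lipschitz on bounded sets. In [1] it is reduced to (1.1) by taking $\varphi_j=(f_j)_+$. Every problem of smoothness $1$ arises in this way, with $f_j=\varphi_j$. The exact exponent in Theorem 2.3 for this reduction is therefore

$$\kappa=\max\{\beta-pN,\ \beta/2\}.$$

By Section 2, no degree of smoothness by itself removes the dependence on $T$. Squaring the penalties does remove it, although they may remain nondifferentiable.

**Theorem 3.1.** *For the feasibility problem above, let $\varphi_j=(f_j)_+^2$. Then*

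$$\|x(s+\delta)-x(s)\|\le C\delta\qquad(s\ge0,\ 0<\delta\le1),$$

*and the upper bound of Theorem 2.3 holds with $\kappa=\beta$.*

**Proof.** After scaling we may assume $\|x_*\|\le1$. It suffices to prove Lemma 2.2 with $\delta$ in place of $\Omega_k$. The case $t>1$ of that proof already gives $t\le C\delta$, and (2.4) holds for every $t>0$.

We therefore need only the following fact. Let $f=\phi^2$, where $\phi\ge0$ is convex on $\mathbb R$ and $\phi(0)\le1$. Then, for $0<t\le1$ and any choice of subgradients,

$$|f'(0)|\le2(1+Q),\qquad Q=\frac{f'(t)-f'(0)}t.$$

Write $f'=2\phi\phi'$ and $\gamma=\phi'(0)$, so that $|f'(0)|\le2|\gamma|\le1+\gamma^2$. There are three cases.

If $\gamma\ge0$, then $\phi(t)\ge\phi(0)+\gamma t$ and $\phi'(t)\ge\gamma$. Hence $Q\ge2\gamma^2$.

If $\gamma<0$ and $\phi'(t)<\gamma/2$, then $\phi(t)\le\phi(0)+\gamma t/2$. Hence $f'(t)\ge2\gamma\phi(t)\ge f'(0)+\gamma^2t$, and $Q\ge\gamma^2$.

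If $\gamma<0$ and $\phi'(t)\ge\gamma/2$, then either $\phi'(t)\ge0$ or $\phi(t)\le\phi(0)$. In both cases $f'(t)\ge f'(0)/2$, so $|f'(0)|\le2Q$. ∎

Squaring changes the path, and Theorem 3.1 makes no assertion about the rate at which $x_n\to x_*$.

The second application in [1] concerns nonexpansive potential mappings $\nabla f_j$ with a common fixed point. Up to additive constants, $\varphi_j=\frac12\|\cdot\|^2-f_j$, and this problem has smoothness $2$. Theorem 2.3 applies with

$$\kappa=\max\{\beta-pN/2,\ \beta/2\}.$$

This exponent is exact for such mappings as well. Indeed, for $k=2$ the Hessians of the summands in (2.7) are nonnegative and bounded by $Ma_i^2$. After finitely many summands are dropped, this bound is at most $2$, and the mappings $x\mapsto x-\nabla\varphi_j(x)$ are nonexpansive.
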